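# 2-Stage Stochastic IPs with One Row and Identical First Stage: Subexponential Time for Bounded Profits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study 2-stage stochastic integer programs $\max\{c^Tx : \mathcal Ax=b,\ x\ge 0 \text{ integral}\}$ in which each of the $n$ blocks is a single row with entries in $\{0,\dots,\Delta\}$, all blocks have the same first stage, and the variables have no upper bounds. Jansen, Pirotton, Tutas and Wambsganz decide feasibility of these programs in time $O(n\Delta^2\log\Delta)$ and optimize them in time $O(n\cdot3^\Delta)$.

We find an optimal solution in time $2^{O(\Delta/\sqrt{\log\Delta})}\cdot n\,c_{\max}$, where $c_{\max}=\max\{1,\|c\|_\infty\}$. This is subexponential in $\Delta$ whenever $c_{\max}=2^{o(\Delta)}$. For unrestricted profits we obtain time $\tilde O(n\Delta^2)+O(1.556^\Delta)$. Both algorithms use the Ring CSP algorithm from a recent preprint of Gaspers as a black box. We make it applicable by encoding Chinese remaindering as a constraint system of linear total width. Without this black box, we solve the feasibility problem in time $\tilde O(n\Delta+\Delta^{5/2})$. All algorithms are deterministic.

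**2012 ACM Subject Classification** Theory of computation → Fixed parameter tractability

**Keywords and phrases** 2-stage integer programs, subexponential algorithms, Chinese remaindering, unbounded knapsack

## 1 Introduction

An *integer linear program* (ILP) asks for

$$\max\{c^Tx : \mathcal Ax=b,\ x\ge0\text{ integral}\},$$

where $\mathcal A$, $b$ and $c$ are integral. Even the feasibility problem, which ignores $c$, is NP-hard. One therefore looks for matrix structures that confine the hardness to a small parameter.

**Two-stage Integer Linear Programming**

In a *two-stage stochastic* ILP, a decision $x^{(0)}$ is taken first. Each of $n$ scenarios then responds with its own variables $x^{(i)}$, subject to $A_ix^{(0)}+B_ix^{(i)}=b_i$. We treat the class studied by Jansen, Pirotton, Tutas and Wambsganz [13], where each scenario has one row and all $A_i$ coincide:

$$\begin{pmatrix}A&B_1&&\\ \vdots&&\ddots&\\ A&&&B_n\end{pmatrix}\begin{pmatrix}x^{(0)}\\ \vdots\\ x^{(n)}\end{pmatrix}=\begin{pmatrix}b_1\\ \vdots\\ b_n\end{pmatrix}.\tag{♠}$$

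Here $A\in\{0,\dots,\Delta\}^{1\times s}$, $B_i\in\{0,\dots,\Delta\}^{1\times t}$ and $b\ge 0$, and the variables have no upper bounds. We assume $\Delta\ge2$ and put $c_{\max}:=\max\{1,\|c\|_\infty\}$.

The scenarios interact only through the *capacity* $C=Ax^{(0)}$. In [13], feasibility is decided in time $O(n\Delta^2\log\Delta)$, and an optimum is found in time $O(n\cdot3^\Delta)$. The second algorithm tries a full period of capacities. This period can be as long as $\operatorname{lcm}(1,\dots,\Delta)=e^{(1+o(1))\Delta}$.

**Our contribution**

We improve both bounds with deterministic algorithms. Throughout, $\tilde O$ hides factors polylogarithmic in $\Delta$.

▶ **Theorem 1.** *In time $\tilde O(n\Delta+\min\{n,\Delta\}\Delta^{3/2}+\Delta^2)$, one can find a feasible solution of (♠) or report that there is none.*

For $n\ge\Delta^{3/2}$ this is $\tilde O(n\Delta)$, which is near-linear in the size of an instance with $\Delta$ columns per block.

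Our main result concerns optimization.

▶ **Theorem 2.** *An optimal solution of (♠) can be computed in time $2^{O(\Delta/\sqrt{\log\Delta})}\cdot n\,c_{\max}$. More generally, for rational $\varepsilon\in(0,1]$, a feasible solution whose value is less than $\varepsilon c_{\max}$ below the optimum can be computed in time $2^{O(\Delta/\sqrt{\log\Delta})}\cdot n/\varepsilon$.*

Thus profits with $o(\Delta)$ bits allow exact optimization in time $2^{o(\Delta)}n$, for every right-hand side. This covers the hard optimization instances constructed in [13], which have $c_{\max}=1$.

For unrestricted profits we do not reach subexponential time. We do get below $e^{\Delta/2}\approx1.649^\Delta$, the square root of the period. Let $\omega\in[2,3]$ be any rational constant such that $N\times N$ integer matrices can be multiplied in time $O(N^\omega)$.

▶ **Theorem 3.** *For arbitrary $c$, an optimal solution of (♠) can be computed in time*
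$$\tilde O(n\Delta^2)+e^{(\frac{\omega}{\omega+3}+o(1))\Delta}.$$
*With $\omega=2.372$ [20], this is $\tilde O(n\Delta^2)+O(1.556^\Delta)$.*

| Reference | Feasibility | Optimality |
|---|---|---|
| [16] | as for optimality | $2^{O(s\Delta+s^2\log s)}\,n\log^{O(1)}\lVert b\rVert_\infty$ |
| [13] | $O(n\Delta^2\log\Delta)$ | $O(n\cdot3^\Delta)$ |
| Theorems 1 and 3 | $\tilde O(n\Delta+\Delta^{5/2})$ | $\tilde O(n\Delta^2)+O(1.556^\Delta)$ |
| Theorem 2 | | $2^{O(\Delta/\sqrt{\log\Delta})}\,n\,c_{\max}$ |

**Table 1** Running times on programs of the form (♠). The algorithm of [16] solves a much larger class.

Both optimization algorithms rest on the following statement. For an integer $0\le y<2^{w^2}$, let $y_1,\dots,y_w$ be its digits in base $2^w$, least significant first.

▶ **Theorem 4.** *Let $\mathcal R$ be a commutative ring and $w\ge2$. Let $Y\le2^{w^2}$ and $P_1,\dots,P_w\le2^w$ be positive integers. Given tables $h_i:\{0,\dots,2^w-1\}\to\mathcal R$ and $f_j:\{0,\dots,P_j-1\}\to\mathcal R$, the sum*
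$$\sum_{y=0}^{Y-1}\ \prod_{i=1}^wh_i(y_i)\prod_{j=1}^wf_j(y\bmod P_j)$$
*can be computed with $2^{O(w^2/\sqrt{\log w})}$ integer and ring operations. Ring elements are only added and multiplied.*

Theorem 4, and with it Theorems 2 and 3, depends on a result from the preprint [8], stated below as Theorem 8. Theorem 1 does not.

### 1.1 Related Work

Parameterized algorithms for two-stage ILPs start with Hemmecke and Schultz [10], and Klein [14] gave a doubly exponential bound. Cslovjecsek, Koutecký, Lassota, Pilipczuk and Polak [3] allowed large first-stage entries for feasibility, and Eisenbrand and Rothvoss [6] did so for optimization. Ligthart [16] improved the latter bound and extended it to separable convex objectives. These last three algorithms enumerate the residues of the first stage modulo a common period, which is exponential in $\Delta$ already for one row. We know of no bounds for (♠) better than those of [13]. We take from [13] the view of (♠) as a family of knapsack problems, and its division into three cases.

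In October 2026, preprints by OpenAI [17] and by Anthropic gave subexponential algorithms for 3-SAT, refuting the Exponential Time Hypothesis (ETH); see [8] for an account of both. The lower bounds in [13] assume this hypothesis. Koana, Kumabe and Nederlof [15] use these algorithms, in a form for constraint systems with large scopes and linear total arity, to solve Set Cover and Hamiltonicity problems. Gaspers [8] extends them to constraints with values in a ring, and treats integer costs as exponents of an indeterminate, as we do. The exponent shrinks only by the square root of a logarithm, so an application needs a very compact encoding. Ours is built from two standard tools of computer algebra: reduction by precomputed powers of the base, and residue number systems (see [5]).

For large profits we follow the pattern of the recent min-plus algorithms of Alman and Vassilevska Williams [1] and of Saha and Ye [18]. That is, we reduce to testing for an exact value, hash this value, and filter groups of candidates by matrix multiplication. Building a hash modulus greedily from small primes is also a known device [2, 18]. Our matrices come from splitting an arithmetic circuit, by the method of Hyafil [12] and of Valiant, Skyum, Berkowitz and Rackoff [19].

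For single blocks we use the algorithms of Deng, Mao and Zhong [4]. Their residue tables are discussed in [13, Appendix E.4], where they give no speedup. We combine them with the known technique of adding arithmetic progressions as rational functions, used for instance in [11].

### 1.2 Overview

Section 2 collects definitions and cited results. Section 3 proves Theorem 1. Section 4 reduces optimization to minimizing a linear function plus functions of prime period, and then proves Theorems 4, 2 and 3. Statements marked (✂) are proved in the appendix.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and logarithms are binary. As in [13], running times count arithmetic operations. All numbers have length polynomial in $\Delta$, $\log n$ and the length of the input numbers. Over any commutative ring, we can multiply polynomials of degree $d$, and invert a power series with constant term $1$ up to order $d$, with $d\log^{O(1)}d$ ring operations [9].

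The letters $p$ and $\pi$ denote primes. We put $M:=\prod_{p\le\Delta}p$ and use the classical estimates $M\le4^\Delta$ and $M=e^{(1+o(1))\Delta}$.

Put $B_0:=A$. We call the entry of a column its *weight*. As in [13], we assume that the weights in each block are positive and distinct. Indeed, a zero column is either useless or makes a feasible program unbounded, and among equal columns only the most profitable one matters. We also assume that no block is empty. An empty block fixes $C$, and Lemma 7 then solves the other blocks separately.

For $0\le i\le n$, let $\operatorname{opt}_i(v)$ be the largest profit of a solution of $B_ix^{(i)}=v$, or $-\infty$ if there is none. We call $v$ *representable* in block $i$ if this value is finite. Solving (♠) amounts to maximizing

$$\operatorname{val}(C):=\operatorname{opt}_0(C)+\sum_{i=1}^n\operatorname{opt}_i(b_i-C).$$

Let $\eta_i$ be the largest ratio of profit to weight in block $i$, and let $q_i$ be the weight of a column that attains it. Let $g_i$ be the greatest common divisor of the weights in block $i$. The *residue table* stores in $\mathrm{RT}_i[r]$ the least representable number congruent to $r$ modulo $q_i$, or $\infty$. Thus $v$ is representable if and only if $v\ge \mathrm{RT}_i[v\bmod q_i]$.

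▶ **Theorem 5** ([4, Theorems 5.2 and 5.10]). *For one block, the residue table can be computed deterministically in time $\tilde O(\Delta)$, and all values $\operatorname{opt}_i(v)$ with $0\le v\le\Delta^2+\Delta$ in time $\tilde O(\Delta^2)$.*

The next two lemmas are standard; compare [13, Theorem 5].

▶ **Lemma 6** (✂). *An integer $v\ge\Delta^2$ is representable in block $i$ if and only if $g_i\mid v$. In this case*
$$\operatorname{opt}_i(v)=\eta_iv-\ell_i(v\bmod q_i),$$
*where the loss function $\ell_i$ is defined on the residues divisible by $g_i$ and takes values in $[0,\Delta^2c_{\max}]$.*

Hence the tables of Theorem 5 give every value of $\operatorname{opt}_i$ and $\ell_i$ in constant time.

▶ **Lemma 7** (✂). *Let $v$ be representable in block $i$. From the residue table, a solution of $B_ix^{(i)}=v$ can be found in time $O(\Delta)$. From the table of $\operatorname{opt}_i$, an optimal one can be found in time $O(\Delta^2)$.*

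A *Ring CSP* over a commutative ring $\mathcal R$ consists of variables with finite domains and of constraints. Each constraint maps the assignments of a set of variables, its *scope*, to $\mathcal R$. The *partition function* is the sum, over all assignments, of the product of the constraint values. The *width* of a constraint is the logarithm of the number of assignments of its scope.

▶ **Theorem 8** (Gaspers [8, Theorem 27 and Section 2.1]). *Suppose that the constraint widths of a Ring CSP are at most $L_0$ and sum to $L$. Then a deterministic algorithm computes the partition function with $2^{O(L/\sqrt{\log(2+L/L_0)})}$ operations, where a ring operation or an evaluation of a constraint counts as one operation. The algorithm and the constant do not depend on the ring. The ring is accessed only by additions and multiplications, starting from $0$, $\pm1$ and the constraint values.*

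▶ **Theorem 9** (Frank and Tardos [7]). *Given $\psi\in\mathbb Q^d$ and a positive integer $N$, one can compute with $\operatorname{poly}(d,\log N)$ arithmetic operations a vector $\bar\psi\in\mathbb Z^d$ with $\|\bar\psi\|_\infty\le2^{4d^3}N^{d(d+2)}$ such that $\operatorname{sign}(\psi^Tx)=\operatorname{sign}(\bar\psi^Tx)$ for all $x\in\mathbb Z^d$ with $\|x\|_1<N$.*

## 3 Feasibility

Let $b_{\min}:=\min_ib_i$. Every feasible capacity falls into at least one of three cases:

1. $0\le C<\Delta^2$
2. $b_{\min}-\Delta^2<C\le b_{\min}$
3. $\Delta^2\le C\le b_{\min}-\Delta^2$

**Cases 1 and 2.** We avoid testing each capacity against each block. First, we merge blocks with the same modulus. For every $q\in\{q_1,\dots,q_n\}$ and $0\le r<q$, put

$$T_q(r):=\min\{\,b_i-\mathrm{RT}_i[(b_i-r)\bmod q]\ :\ i\in[n],\ q_i=q\,\}.$$

These thresholds are computed from the residue tables in time $O(n\Delta)$. There are $K\le\min\{n,\Delta\}$ distinct moduli. A pair $(q,r)$ *rejects* $C$ if $C\equiv r\pmod q$ and $C>T_q(r)$. A capacity is feasible exactly if it is representable in block $0$ and no pair rejects it.

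▶ **Lemma 10.** *Given the thresholds, all rejected capacities among $\Delta^2$ consecutive integers can be found in time $\tilde O(K\Delta^{3/2}+\Delta^2)$.*

**Proof.** Cover the integers by $O(\sqrt\Delta)$ disjoint pieces of length $d:=\lceil\Delta^{3/2}\rceil$, and consider a piece $[u,u+d)$. A pair with $T_q(r)\ge u+d$ rejects nothing in it.

If $u\le T_q(r)<u+d$, we mark the capacities rejected by $(q,r)$ directly, in time $O(d/q)$. Each pair is in this situation for at most one piece, and there are $q$ pairs with modulus $q$. So the direct marking costs $O(Kd)$ in total.

If $T_q(r)<u$, the pair rejects its whole residue class within the piece. The number of such pairs that reject $u+j$ is the coefficient of $z^j$ in

$$\sum_q\frac{1}{1-z^q}\sum_{r:\,T_q(r)<u}z^{(r-u)\bmod q}.$$

This number is at most $K$, so we may compute modulo $K+1$. Adding the $K$ fractions along a balanced binary tree takes time $\tilde O(K\Delta)$. The resulting denominator has constant term $1$, and we expand the fraction up to order $d$ in time $\tilde O(d)$. Summing over the pieces gives the bound. ◀

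**Case 3.** By Lemma 6, a capacity in this range is feasible if and only if

$$C\equiv0\pmod{g_0}\qquad\text{and}\qquad C\equiv b_i\pmod{g_i}\quad\text{for all }i\in[n].\tag{1}$$

We combine these congruences one at a time with the extended Euclidean algorithm, using $O(\log\Delta)$ operations for each. This describes the feasible capacities of Case 3 as a finite, possibly empty, arithmetic progression.

▶ **Theorem 1.** *In time $\tilde O(n\Delta+\min\{n,\Delta\}\Delta^{3/2}+\Delta^2)$, one can find a feasible solution of (♠) or report that there is none.*

**Proof.** The residue tables, the thresholds and the numbers $g_i$ take time $\tilde O(n\Delta)$. For Cases 1 and 2, we apply Lemma 10 and look up each remaining capacity in $\mathrm{RT}_0$. For Case 3, we solve (1). If a feasible capacity is found, Lemma 7 turns it into a solution in time $O(n\Delta)$. ◀

## 4 Optimality

We now assume that (♠) is feasible. We may also assume that $\Delta$ exceeds any fixed constant, since it is only used as an upper bound on the entries.

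### 4.1 Case Distinction

We use the cases of Section 3 and compute the tables of Theorem 5 in time $\tilde O(n\Delta^2)$.

**Cases 1 and 2.** We evaluate $\operatorname{val}$ at all of the at most $2\Delta^2$ capacities, in time $O(n\Delta^2)$.

**Case 3.** We reduce this case to the following problem. A *prime instance* asks to

$$\text{minimize}\quad G(y):=\lambda y+\sum_{p\le\Delta}\varphi_p(y\bmod p)\quad\text{over the integers }0\le y<Y,\tag{2}$$

where $1\le Y\le M$, and $\lambda$ and all $\varphi_p(r)$ are nonnegative rationals. Put $\Gamma:=(n+1)\Delta^2c_{\max}$.

▶ **Lemma 11.** *Case 3 reduces to at most $\Delta^{\sqrt\Delta}$ prime instances, each with $\sum_p\varphi_p(y\bmod p)\le\Gamma$ for all $y$. The reduction preserves additive errors. It takes time $\tilde O(n\Delta^2)$, plus $\operatorname{poly}(\Delta)$ per instance.*

**Proof.** Let $\mu:=\eta_0-\sum_{i=1}^n\eta_i$. By Lemma 6, a feasible capacity of Case 3 has value

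$$\operatorname{val}(C)=\sum_{i=1}^n\eta_ib_i+\mu C-\ell_0(C\bmod q_0)-\sum_{i=1}^n\ell_i((b_i-C)\bmod q_i).$$

If there is no such capacity, we are done. Otherwise, list the progression given by (1) as $C_0+v\tilde y$ with $0\le\tilde y<\tilde Y$. We choose its direction so that $\tilde\lambda:=-\mu v\ge0$. Up to a constant, $-\operatorname{val}$ then equals

$$\tilde\lambda\tilde y+\sum_{q=1}^\Delta\tilde\varphi_q(\tilde y\bmod q),\tag{3}$$

where $\tilde\varphi_q$ adds up the losses of the blocks with $q_i=q$. It is defined on all residues, because $C_0+v\tilde y$ satisfies (1) for every integer $\tilde y$. These tables are built in time $O(n\Delta)$, and their sum is at most $\Gamma$ everywhere.

We remove the small primes in the usual way. Let $D:=\prod_{p\le\sqrt\Delta}p^{\lfloor\log_p\Delta\rfloor}\le\Delta^{\sqrt\Delta}$. For every $0\le a<\min\{D,\tilde Y\}$, substitute $\tilde y=a+Dy$. The term $\tilde\varphi_q$ then has period $q/\gcd(q,D)$ in $y$. This period is $1$ or a prime, since $q$ has at most one prime factor above $\sqrt\Delta$, counted with multiplicity. Dropping constants and merging terms of equal period gives the form (2). As $G(y+M)\ge G(y)$, we may truncate the range to $Y\le M$.

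Finally, we compare the solutions of the prime instances by evaluating (3). One of the instances contains a minimizer of (3), so the best of the solutions has at most the error made on that instance. ◀

We next bring (2) into the shape of Theorem 4. From now on, let $w:=3\lceil\sqrt\Delta\,\rceil$, so that $M\le4^\Delta\le2^{w^2}$. Pack the primes $p\le\Delta$ greedily into groups of product at most $2^w$. Every group but the last has product above $2^w/\Delta\ge2^{w/2}$. Hence there are at most $1+4\Delta/w\le w$ groups. Let $P_1,\dots,P_w$ be their products, padded with ones. Then

$$G(y)=\sum_{i=1}^wH_i(y_i)+\sum_{j=1}^w\Phi_j(y\bmod P_j),\tag{4}$$

where $H_i(a):=\lambda2^{(i-1)w}a$ and $\Phi_j(r):=\sum_{p\mid P_j}\varphi_p(r\bmod p)$.

For $\delta>0$, let $G_\delta$ arise from (4) by replacing every table entry $x$ by $\lfloor x/\delta\rfloor$. Since (4) has $2w$ terms,

$$0\le G-\delta G_\delta<2w\delta\qquad\text{and}\qquad 2G_{2\delta}\le G_\delta\le2G_{2\delta}+2w.\tag{5}$$

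### 4.2 Summing over an Interval

To profit from Theorem 8, we need a system of total width $o(w^2\sqrt{\log w})$ that relates the digits of $y$ to its residues. Running Horner's rule for every modulus has total width $\Theta(w^3)$. A binary remainder tree has about $\log w$ levels of $w^2$ bits each, which is still too much. We instead send all digits through one linear map, and evaluate this map separately modulo small auxiliary primes.

**Proof of Theorem 4.** First let $Y=2^{w^2}$. Define

$$\theta_{ij}:=2^{(i-1)w}\bmod P_j\qquad\text{and}\qquad\xi_j(y):=\sum_{i=1}^w\theta_{ij}y_i .$$

Then $\xi_j(y)\equiv y\pmod{P_j}$ and $0\le\xi_j(y)<w2^{2w}\le2^{3w}$.

Let $\Pi$ be the shortest initial segment of the primes whose product $\Lambda$ is at least $2^{3w}$. By Chebyshev's estimate, all primes in $\Pi$ are $O(w)$. Hence $\log\Lambda=\Theta(w)$. A tuple of residues modulo the primes in $\Pi$ *encodes* the unique integer in $[0,\Lambda)$ with these residues.

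Our Ring CSP has variables $\alpha_{i,\pi}$ and $\beta_{j,\pi}$ with domain $\mathbb Z/\pi\mathbb Z$, for $i,j\in[w]$ and $\pi\in\Pi$. It has three kinds of constraints.

- For $i\in[w]$, a *digit constraint* has scope $(\alpha_{i,\pi})_{\pi\in\Pi}$. If this tuple encodes $a$, its value is $h_i(a)$ for $a<2^w$, and $0$ otherwise.
- For $\pi\in\Pi$, a *link constraint* has scope $(\alpha_{i,\pi})_{i\in[w]}$ together with $(\beta_{j,\pi})_{j\in[w]}$. Its value is $1$ if $\beta_{j,\pi}\equiv\sum_i\theta_{ij}\alpha_{i,\pi}\pmod\pi$ for all $j$, and $0$ otherwise.
- For $j\in[w]$, a *residue constraint* has scope $(\beta_{j,\pi})_{\pi\in\Pi}$. If this tuple encodes $a$, its value is $f_j(a\bmod P_j)$.

An assignment contributes zero unless the $\alpha$-variables encode the digits of some $y<2^{w^2}$ and all link constraints have value $1$. For each $y$ there is exactly one such assignment. It satisfies $\beta_{j,\pi}\equiv\xi_j(y)\pmod\pi$ for all $\pi$. Since $0\le\xi_j(y)<\Lambda$, the tuple $(\beta_{j,\pi})_\pi$ encodes $\xi_j(y)$ itself. The assignment therefore contributes $\prod_ih_i(y_i)\prod_jf_j(y\bmod P_j)$, and the partition function is the desired sum.

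Every variable lies in exactly two scopes, so $L=4w\log\Lambda=\Theta(w^2)$. Digit and residue constraints have width $\log\Lambda=O(w)$. Link constraints have width $2w\log\pi=O(w\log w)$. Hence $L/L_0=\Omega(w/\log w)$. A constraint is evaluated with $\operatorname{poly}(w)$ integer operations and at most one table lookup, so Theorem 8 gives the bound.

Now let $Y<2^{w^2}$. We have $y<Y$ exactly if, for some position $i$, the digits of $y$ and $Y$ above $i$ agree and $y_i<Y_i$. This position is unique. For fixed $i$, the condition is imposed by setting entries of $h_i,\dots,h_w$ to zero. We add the $w$ resulting sums. ◀

We apply Theorem 4 with the rings

$$\mathcal R_Q:=(\mathbb Z/2^{w^2+1}\mathbb Z)[z]\,/\,(z^Q-1).$$

If $\log Q=O(\Delta)$, an operation in $\mathcal R_Q$ takes time $Q\operatorname{poly}(\Delta)$. Suppose that $G$ has the form (4) with integer tables. Choosing $h_i=z^{H_i}$ and $f_j=z^{\Phi_j}$ yields $\sum_{y<Y}z^{G(y)}$. Its coefficient at $z^T$ is the number of $y<Y$ with $G(y)\equiv T\pmod Q$. We obtain this number exactly, as it is at most $2^{w^2}$.

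### 4.3 Bounded Profits

▶ **Lemma 12.** *A prime instance produced by Lemma 11 can be solved with additive error less than $\varepsilon c_{\max}$ in time $2^{O(\Delta/\sqrt{\log\Delta})}\cdot n/\varepsilon$.*

**Proof.** If $n/\varepsilon\ge4^\Delta$, we try all $Y\le4^\Delta$ values of $y$. So let $n/\varepsilon<4^\Delta$.

Since $G(0)\le\Gamma$, no $y$ with $\lambda y>\Gamma$ is optimal. We decrease $Y$ to exclude these values. Then $0\le G\le2\Gamma$ on the whole range. Put

$$\delta:=\frac{\varepsilon c_{\max}}{2w}\qquad\text{and}\qquad Q:=\lfloor2\Gamma/\delta\rfloor+1=O(n\Delta^{5/2}/\varepsilon).$$

We have $0\le G_\delta<Q$ on the range, and $\log Q=O(\Delta)$. Theorem 4 computes $\sum_{y<Y}z^{G_\delta(y)}\in\mathcal R_Q$ within the claimed time. The least exponent with a nonzero coefficient is the minimum of $G_\delta$.

A binary search with $O(\Delta)$ further calls finds the shortest range $[0,Y')$ on which this minimum is attained. Then $y:=Y'-1$ minimizes $G_\delta$. For a minimizer $y^*$ of $G$, (5) gives

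$$G(y)<\delta G_\delta(y)+2w\delta\le\delta G_\delta(y^*)+2w\delta\le G(y^*)+\varepsilon c_{\max}.$$

◀

### 4.4 Arbitrary Profits

We first search a range of length $Y$ in time about $Y^{\omega/3}$. We then show that only the two ends of a long range need such a search. Put
$$\tau:=\frac{\Delta\log\log\Delta}{\sqrt{\log\Delta}}=o(\Delta).$$

Given $Y\le M$, let $k$ be the least positive integer with $Y\le2^{3kw}$, and put $N:=2^{kw}$. Then $3k\le w$ and $Y\le N^3\le2^{3w}Y$. A *cell* $u$ consists of the $y<Y$ with prescribed digits $y_1,\dots,y_{2k}$. There are $N^2$ cells, each with at most $N$ elements.

To count in all cells at once, we use indeterminates $X_{i,a}$ for $i\in[2k]$ and $0\le a<2^w$. A polynomial has *type* $J\subseteq[2k]$ if it is a linear combination of monomials $\prod_{i\in J}X_{i,a_i}$. We then call $|J|$ its *degree*. A *circuit* consists of binary sum and product gates, and its leaves are indeterminates or ring elements.

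▶ **Lemma 13** (✂; after [12, 19]). *Let $F$ have type $J$ with $|J|\ge2$, and let it be given by a circuit of size $\sigma$. In time $\operatorname{poly}(3^{|J|}\sigma)$, one can write $F$ as a sum of $O(3^{|J|}\sigma)$ products $F'F''$. In each product, the types of the two factors partition $J$, both degrees are at most $2|J|/3$, and both factors are given by circuits of size $O(3^{|J|}\sigma)$.*

In the next two lemmas, $G$ is any function of the form (4) whose table entries are integers of $\operatorname{poly}(\Delta)$ bits, and $T$ is an integer of $\operatorname{poly}(\Delta)$ bits. Define

$$Z_Q(u):=|\{y\in u: G(y)\equiv T \pmod Q\}|.$$

▶ **Lemma 14.** *If $Q\le N2^{O(\tau)}$, then $Z_Q(u)$ can be computed for all cells $u$ in total time $N^\omega2^{O(\tau)}$.*

**Proof.** Consider the polynomial

$$F:=\sum_{y<Y}z^{G(y)}\prod_{i=1}^{2k}X_{i,y_i}$$

of type $[2k]$ over $\mathcal R_Q$. Its monomials correspond to the cells. We need the $z^T$-part of each of its coefficients.

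The polynomial $F$ is a sum as in Theorem 4, over the ring $\mathcal R_Q[X]$, with $h_i(a)=X_{i,a}z^{H_i(a)}$ for $i\le2k$. The algorithm of that theorem only adds and multiplies ring elements. We record these operations instead of executing them, and obtain a circuit for $F$ of size $2^{O(\Delta/\sqrt{\log\Delta})}$.

*Balancing.* We maintain $F$ as a sum of products $UEV$. In each product the three types partition $[2k]$, and $U$ and $V$ have degree at most $k$. Initially, $U=V=1$ and $E=F$.

In one round, we apply Lemma 13 to every middle factor $E$ of degree at least $2$. In a resulting product $UE'E''V$, the degrees sum to $2k$. Hence $UE'$ or $E''V$ has degree at most $k$. In the first case we absorb $E'$ into $U$, and otherwise we absorb $E''$ into $V$. The new middle factor has at most two thirds of the previous degree.

After $\lceil\log\log\Delta\rceil$ rounds, every middle factor has degree at most $1+w/\sqrt{\log\Delta}$, because $2/3<2^{-1/2}$. We absorb it into $U$. Each round multiplies the circuit sizes by $2^{O(w)}$, so they remain $2^{O(\Delta/\sqrt{\log\Delta})}$. Each round multiplies the number of products by $2^{O(\Delta/\sqrt{\log\Delta})}$.

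Thus $F$ is a sum of $2^{O(\tau)}$ products $UV$ of complementary types. Each of these types has at most $2^{w(k+1+w/\sqrt{\log\Delta})}=N2^{O(\tau)}$ monomials.

*Multiplying.* Fix a product $UV$. To get the coefficient of a monomial in $U$, we evaluate the circuit of $U$ with the indeterminates of this monomial set to $1$ and all others set to $0$. We treat $V$ in the same way. All coefficients together cost $NQ2^{O(\tau)}=N^22^{O(\tau)}$.

For $0\le h<Q$, let $\mathbf U[u',h]$ be the $z^h$-part of the coefficient of the monomial $u'$ in $U$. Let $\mathbf V[h,u'']$ be the $z^{(T-h)\bmod Q}$-part of the coefficient of $u''$ in $V$. Then $(\mathbf U\mathbf V)[u',u'']$ is the $z^T$-part of the coefficient of $u'u''$ in $UV$. All dimensions are at most $N2^{O(\tau)}$, so the matrix product takes time $N^\omega2^{O(\tau)}$. We add the results of all products cell by cell, modulo $2^{w^2+1}$. ◀

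▶ **Lemma 15.** *One can decide in time $N^\omega2^{O(\tau)}$ whether $G(y)=T$ for some $0\le y<Y$.*

**Proof.** Call such a $y$ a *solution*. We keep a set $\mathcal U$ of live cells that contains all solutions. Initially every cell is live. A *false positive* for $Q$ is a $y$ in a live cell with $G(y)\equiv T\pmod Q$ and $G(y)\ne T$. The sum $\sum_{u\in\mathcal U}Z_Q(u)$ counts the solutions and the false positives. The number of solutions does not depend on $Q$, so Lemma 14 tells us which of two moduli has fewer false positives.

Let $\kappa=\operatorname{poly}(\Delta)$ bound the bit length of $|G(y)-T|$. A nonzero difference has at most $\kappa$ prime divisors, and there are at least $2^w/(2w)$ primes $\pi\le2^w$. By averaging, for one of these primes, passing from $Q$ to $Q\pi$ divides the number of false positives by at least

$$\gamma:=\frac{2^w}{2w\kappa}\ge2^{w/2}.$$

A round starts from $Q=1$, with at most $|\mathcal U|N$ false positives. It multiplies $Q$ by the best prime $m$ times, where $m=O(w)$ is least with $\gamma^m\ge2N$. At most $|\mathcal U|/2$ false positives remain. Every modulus that is tried is at most

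$$2^{wm}=\gamma^m(2w\kappa)^m\le N2^{O(w\log w)}\le N2^{O(\tau)},$$

as Lemma 14 requires.

We then delete the cells with $Z_Q(u)=0$, which contain no solution. If no cell survives, we answer no. If more than $|\mathcal U|/2$ cells survive, the false positives cannot account for all of them, and we answer yes. Otherwise the number of live cells has at least halved, and we start another round. There are $O(\Delta)$ rounds, each with $O(w2^w)$ calls of Lemma 14. ◀

▶ **Lemma 16.** *Every prime instance can be solved exactly in time $Y^{\omega/3}2^{O(\tau)}$.*

**Proof.** Collect $\lambda$ and all $\varphi_p(r)$ in a vector $\psi$ of dimension at most $\Delta^2$. For $0\le y,y'<M$, the difference $G(y)-G(y')$ equals $\psi^Tx$ for an integer vector $x$ with $\|x\|_1<M+2\Delta$. Theorem 9 therefore replaces $\psi$ by integers of $\operatorname{poly}(\Delta)$ bits without changing the minimizers. Taking $x$ to be a unit vector shows that the entries stay nonnegative.

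Form the tables (4) from the new data, and let $m_\delta:=\min_{y<Y}G_\delta(y)$. We start with a power of two $\delta=2^{\operatorname{poly}(\Delta)}$ above all table entries, so that $m_\delta=0$. We then halve $\delta$ until $\delta=1$. By (5),

$$2m_{2\delta}\le m_\delta\le2m_{2\delta}+2w.$$

So $2w+1$ calls of Lemma 15 for $G_\delta$ determine $m_\delta$ from $m_{2\delta}$. In the end we know $m_1=\min G$, and a binary search as in Lemma 12 gives a minimizer. The bound follows from $N^\omega\le2^{3w}Y^{\omega/3}$. ◀

Away from the ends of the range, a knapsack-style dynamic program on rounded positions is exact.

▶ **Lemma 17.** *Let $1\le Y_0\le M$. For a prime instance, one can compute in time $\operatorname{poly}(\Delta)\cdot M/Y_0$ a list of integers in $[0,Y)$ with the following property. For every integer $y^*$ with $Y_0\le y^*<Y-Y_0$, some listed $y$ has $G(y)\le G(y^*)$.*

**Proof.** Extend $G$ to all integers by formula (2). For a tuple $a=(a_p)_{p\le\Delta}$ with $0\le a_p<p$, put

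$$S(a):=\sum_pa_p\frac Mp\qquad\text{and}\qquad\operatorname{key}(a):=\sum_p\Big\lfloor\frac{\Delta}{Y_0}\cdot a_p\frac Mp\Big\rfloor .$$

By the Chinese Remainder Theorem, $S(a)$ takes every residue modulo $M$. The key is an integer in $[0,\Delta^2M/Y_0]$. Since $0\le\Delta S(a)/Y_0-\operatorname{key}(a)<\Delta$, tuples with equal keys satisfy $|S(a)-S(a')|<Y_0$.

We have $S(a)\equiv a_pM/p\pmod p$, and therefore

$$G(S(a))=\sum_p\big(\lambda a_pM/p+\varphi_p((a_pM/p)\bmod p)\big).$$

Both this cost and the key are sums with one term per prime. We process the primes in turn, and keep a cheapest partial tuple for every partial key. Within the stated time, this finds a cheapest tuple for every attainable key. For each of these tuples, we list $S(a)\bmod M$ if it is less than $Y$.

Write $y^*=S(a^*)-\nu M$ with an integer $\nu$. Let $a$ be the tuple found for $\operatorname{key}(a^*)$, and put $y:=S(a)-\nu M$. Then $|y-y^*|<Y_0$, so $0\le y<Y\le M$. Hence $y=S(a)\bmod M$ is listed, and

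$$G(y)=G(S(a))-\lambda\nu M\le G(S(a^*))-\lambda\nu M=G(y^*).$$

◀

### 4.5 Algorithms for 2-stage IP with one row

Both algorithms evaluate Cases 1 and 2 directly and solve the prime instances of Lemma 11. They then take the best capacity found and recover $x$ by Lemma 7. If one prime instance takes time $T_{\mathrm{prime}}$, the total time is

$$\tilde O(n\Delta^2)+2^{\sqrt\Delta\log\Delta}\,\big(T_{\mathrm{prime}}+\operatorname{poly}(\Delta)\big).\tag{6}$$

**Proof of Theorem 2.** Solve the prime instances by Lemma 12. The error is less than $\varepsilon c_{\max}$, and (6) becomes $2^{O(\Delta/\sqrt{\log\Delta})}\cdot n/\varepsilon$. For $\varepsilon=1/c_{\max}$ the error is less than $1$. All objective values of (♠) are integers, so the solution is then optimal. ◀

**Proof of Theorem 3.** Put $Y_0:=\lceil M^{3/(\omega+3)}\rceil$. Given a prime instance, apply Lemma 16 to the first $\min\{Y,Y_0\}$ values of its range and to the last $\min\{Y,Y_0\}$ values. The latter form a prime instance after we shift $y$ and drop a constant. Lemma 17 covers all other values, so the best candidate is optimal. We get

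$$T_{\mathrm{prime}}=Y_0^{\omega/3}2^{O(\tau)}+\operatorname{poly}(\Delta)\cdot M/Y_0=M^{\omega/(\omega+3)}2^{O(\tau)}.$$

The first claim follows from (6), since $M=e^{(1+o(1))\Delta}$ and $\tau=o(\Delta)$. For $\omega=2.372$, we have $e^{\omega/(\omega+3)}<1.5552$. ◀

## 5 Conclusion

Programs of the form (♠) can be optimized in time $2^{o(\Delta)}n$ when the profits have $o(\Delta)$ bits, and in time $\tilde O(n\Delta^2)+O(1.556^\Delta)$ for all profits. Both results use Theorem 8. Their feasibility problem can be solved in time $\tilde O(n\Delta+\Delta^{5/2})$.

It remains open whether subexponential time is possible for unrestricted profits. The algorithm of Theorem 8 relies on cancellation, so it cannot simply be run over the min-plus semiring. It is also open whether the term $\Delta^{5/2}$ for feasibility can be lowered to $\Delta^2$. Finally, our reduction needs the first stage to act through a single capacity, and it does not cover distinct blocks $A_i$ or upper bounds on the variables.

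## A Unbounded Knapsack

Both proofs use the fact that any $q$ integers contain a nonempty sub-multiset whose sum is divisible by $q$. Indeed, two of their $q+1$ prefix sums are congruent modulo $q$.

**Proof of Lemma 6.** Every representable number is divisible by $g_i$.

Give a column of weight $a$ and profit $\rho$ the *loss* $\eta_ia-\rho$. It lies in $[0,(\Delta+1)c_{\max}]$, it is a multiple of $1/q_i$, and it is zero for the column of weight $q_i$. A multiset of columns of total weight $v$ has profit $\eta_iv$ minus its total loss.

Let $r$ be a residue modulo $q_i$ that is divisible by $g_i$. The weights generate the subgroup $g_i\mathbb Z/q_i\mathbb Z$ of a finite group, so some multiset of columns has total weight congruent to $r$. Let $\ell_i(r)$ be the least loss of such a multiset, and take a minimizer with the fewest columns. By the fact above, it has fewer than $q_i$ columns. Its weight is therefore less than $\Delta^2$, and its loss is at most $(\Delta-1)(\Delta+1)c_{\max}$.

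For $v\ge\Delta^2$ with $v\equiv r\pmod{q_i}$, we fill this multiset up to weight $v$ with columns of weight $q_i$. This gives a solution of loss $\ell_i(r)$. By the definition of $\ell_i(r)$, no solution has smaller loss. ◀

**Proof of Lemma 7.** For feasibility, use copies of the weight $q_i$ to reduce $v$ to $v':=\mathrm{RT}_i[v\bmod q_i]$ in one step. Then go through the columns once, and subtract each weight for as long as the remainder stays representable.

The final remainder is zero. Otherwise, one of its representations would use some weight $a$, and $a$ could still have been subtracted when we moved past it. By the fact above and the minimality of $v'$, every representation of $v'$ has fewer than $q_i$ summands. So the procedure takes $O(\Delta)$ steps.

For optimality, if $v\ge\Delta^2+q_i$, use copies of the weight $q_i$ to reduce $v$ into $[\Delta^2,\Delta^2+q_i)$. By Lemma 6, this loses no profit. Then go through the columns once. Take a column of weight $a$ and profit $\rho$ for as long as the current remainder $v$ satisfies $\operatorname{opt}_i(v-a)+\rho=\operatorname{opt}_i(v)$.

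An optimal solution for the final remainder, together with the columns taken in between, is optimal for each earlier remainder. So, as before, it cannot use any column, and the final remainder is zero. The procedure takes $O(\Delta^2)$ steps. ◀

## B Splitting a Circuit

**Proof of Lemma 13.** Replace each gate by its components of type $I$, for all $I\subseteq J$. The type-$I$ component of a sum is the sum of the type-$I$ components. For a product, it is the sum over $I'\subseteq I$ of the products of the components of types $I'$ and $I\setminus I'$.

This gives a circuit for $F$ of size $O(3^{|J|}\sigma)$ in which every gate $v$ has a type $I_v$. The inputs of a sum gate have the type of that gate. The types of the inputs of a product gate partition the type of that gate. Leaves of degree at least $2$ are the constant $0$. Write $F_v$ for the polynomial computed at $v$.

Call $v$ *high* if $|I_v|>2|J|/3$. The output is high, and all high leaves are zero because $|J|\ge2$. A product gate has at most one high input. Gates that are not high do not depend on high gates. A *frontier gate* is a high product gate without a high input.

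For a frontier gate $v$ and a high gate $x$, let $E_{x,v}$ be the polynomial computed at $x$ after replacing $v$ by $1$ and all other frontier gates by $0$. We claim that

$$F_x=\sum_{v\text{ frontier}}F_v\,E_{x,v},$$

where $E_{x,v}$ is zero unless $I_v\subseteq I_x$, and has type $I_x\setminus I_v$.

We use induction along the circuit. The claim is immediate for high leaves and for frontier gates. At a high sum gate both inputs are high, and we add their identities. Any other high gate is a product with exactly one high input. Its second input is unaffected by the replacement, and we multiply the identity of the high input by it. This proves the claim.

Apply the claim to the output gate $x$. For a frontier gate $v$, write $F_v=F_{v'}F_{v''}$, where $v'$ is an input of larger degree. Then $|J|/3<|I_{v'}|\le2|J|/3$. Put $F':=F_{v'}$ and $F'':=F_{v''}E_{x,v}$. These polynomials have types $I_{v'}$ and $J\setminus I_{v'}$, both of size at most $2|J|/3$. Both have circuits of size $O(3^{|J|}\sigma)$, and $F$ is the sum of the products $F'F''$ over all frontier gates. ◀
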